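\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Asymptotic cloning of classical state families by conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $(n,rn)$-cloner receives $n$ samples from an unknown member of a family of
probability distributions, and has to imitate $rn$ samples. Matsumoto showed
that, for every smooth family, the optimal asymptotic loss is
$\Vert\N(0,r\mathbf{1})-\N(0,\mathbf{1})\Vert_{1}$. We give a short proof of
this theorem, under weaker assumptions.

The cloner estimates the parameter, and draws $rn$ samples from the estimated
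distribution, conditioned on their giving nearly the same estimate. The lower
bound holds because no translate of a centered ellipsoid has more Gaussian mass
than the ellipsoid itself. Both parts use the expansion of the likelihood at a
single point, and no map from the Gaussian shift model to the given family is
constructed.
\end{abstract}

\section{Introduction}

An unknown probability distribution, like an unknown quantum state, can in
general be cloned only approximately. In statistics, the unavoidable error was
studied as a measure of the value of additional observations
\cite{Torgersen}\cite{LeCam74}\cite{Mammen}, and more recently under the name
of sample amplification \cite{AGSV}\cite{AGHSV}.

Matsumoto \cite{Matsumoto} determined this error for a smooth family
$\{P_{\theta}\}$ with $m$ parameters, when $n$ copies are turned into $rn$
copies, $r\geq1$ is fixed and $n\rightarrow\infty$. Put
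\[
D_{r}:=\Vert\N(0,r\mathbf{1})-\N(0,\mathbf{1})\Vert_{1},
\]
where $\mathbf{1}$ is the $m\times m$ identity matrix. His theorem has three
parts. First, the optimal loss $D_{r,\Sigma}$ for the Gaussian shift family
$\{\N(h,\Sigma)\}_{h\in\R^{m}}$ equals $D_{r}$. Second, at every $\theta$,
\[
\sup_{a\geq0}\varliminf_{n\rightarrow\infty}\inf_{\Lambda}
\sup_{\Vert\theta'-\theta\Vert\leq an^{-1/2}}
\Vert\Lambda(P_{\theta'}^{n})-P_{\theta'}^{rn}\Vert_{1}\geq D_{r},
\]
the infimum being over Markov maps. Third, there are cloners, independent of
$\theta$, whose loss at each $\theta$ tends to $D_{r}$ when
$n\rightarrow\infty$ and then two tuning parameters tend to zero.

The proof in \cite{Matsumoto}, the only one we know in this generality,
simulates the given family by a Gaussian shift family. Since the simulation is
centered at an estimated point, it has to be uniform in the center. This takes
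a uniform Skorokhod construction, the Berry--Esseen theorem and a local limit
theorem. The Gaussian problem is then solved by Torgersen's theorem on
translation experiments and the randomization criterion.

We prove all three parts without these tools, and without the convergence
theory of experiments or the H\'{a}jek--Le Cam minimax theorem. Apart from
elementary probability, we quote only the textbook expansion (\ref{lan}) of the
log likelihood at one point, which \cite{Matsumoto} also takes as given. We do
not need the assumptions of \cite{Matsumoto} on exponential moments, on
continuity of the score and the Fisher information, or on the topology of the
sample space. Our cloner does not split the sample, so it has one tuning
parameter only, and it is optimal uniformly on the neighborhoods which appear
in the lower bound.

Several ideas are borrowed. The closest work is that of Axelrod, Garg, Han,
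Sharan and Valiant \cite{AGHSV}. They keep the value of an exactly sufficient
statistic and resample the rest, and they obtain lower bounds by comparing
risks at the two sample sizes. This gives the exact loss for Gaussian shifts,
and bounds for continuous exponential families. For equal sample sizes and under
stronger smoothness, resampling given an efficient estimator was studied by
Barber and Janson \cite{BJ} and by Awan and Cai \cite{AC}. Pollard
\cite{Pollard} builds Markov maps by conditioning on small cells. Averaging a
coverage probability over a flat prior is a classical device, see Weiss and
Wolfowitz \cite{WW}. Lemmas \ref{lem:lan} and \ref{lem:estimator} are versions
of results of Le Cam \cite[Chapter 6]{LY}, and we include their short proofs.
The main new step is Lemma \ref{lem:output}: if the conditioning event has
probability bounded away from zero, the law of the output can be computed from
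weak convergence alone.

Section 2 proves an averaging inequality and settles the Gaussian case. Section
3 rewrites local asymptotic normality in terms of densities, analyzes the
cloner, and derives the lower bound from the same inequality. Section 4
contains some remarks.

\section{Gaussian shift family}

\subsection{Cloning as reduction of variance}

A Markov map is a map of measures given by a probability kernel, and
$\Vert\cdot\Vert_{1}$ is the total variation norm, so that
$\Vert P-Q\Vert_{1}=2\sup_{A}|P(A)-Q(A)|$ for probability measures. We write
$f\nu$ for the measure with density $f$ with respect to $\nu$, and $I_{A}$ for
the indicator of $A$. The ball $\{x\in\R^{m};\Vert x\Vert\leq a\}$ is denoted
by $C_{a}$, and its volume by $|C_{a}|$.

Fix $r\geq1$ and a positive definite matrix $\Sigma$, and define
\[
D_{r,\Sigma,a}:=\inf_{\Lambda}\sup_{h\in C_{a}}
\Vert\Lambda(\N(h,\Sigma))-\N(h,\Sigma/r)\Vert_{1}.
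\]
Let $D_{r,\Sigma}$ be the same quantity with $\R^{m}$ in place of $C_{a}$. By a
change of scale, the target may be replaced by $\N(\sqrt{r}h,\Sigma)$, as in
\cite{Matsumoto}. For integer $r$ it may also be replaced by
$\N(h,\Sigma)^{\otimes r}$. Indeed, the mean of $r$ samples has law
$\N(h,\Sigma/r)$, and the residuals are independent of the mean with a law free
of $h$, so they can be discarded or supplied by a Markov map.

\subsection{An averaging inequality}

Let $g_{s}$ be the density of $\N(0,\Sigma/s)$, and $B:=\{g_{r}>g_{1}\}$. The
substitution $x\mapsto\sqrt{r}\,\Sigma^{-1/2}x$ shows
\begin{equation}
D_{r}=\Vert g_{1}-g_{r}\Vert_{1}=2\int_{B}(g_{r}-g_{1}). \label{D}
\end{equation}
The set $B$ is an ellipsoid of the form $\{g_{1}>c\}$, empty if $r=1$. Hence
$\int_{B+v}(g_{1}-c)\leq\int_{B}(g_{1}-c)$, that is,
\begin{equation}
\int_{B+v}g_{1}\leq\int_{B}g_{1},\qquad\forall v\in\R^{m}. \label{shift}
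\end{equation}

\begin{lemma}
\label{lem:average}Let $a>0$, and let $F_{h}$ and $G_{h}$ be probability
measures on spaces $\mathcal{X}$ and $\mathcal{Y}$, norm continuous in
$h\in C_{a}$. Let $S:\mathcal{X}\rightarrow\R^{m}$ and
$S':\mathcal{Y}\rightarrow\R^{m}$ be measurable, and let $\nu$ be a finite
measure on $\mathcal{X}$. Then every Markov map $\Lambda$ satisfies
\begin{align}
\frac{1}{2}\sup_{h\in C_{a}}\Vert\Lambda(F_{h})-G_{h}\Vert_{1}\geq{}
&\frac{1}{|C_{a}|}\int_{C_{a}}G_{h}\{S'-h\in B\}\,\mathrm{d}h
-\frac{\nu(\mathcal{X})}{|C_{a}|}\int_{B}g_{1}\nonumber\\
&-\frac{1}{|C_{a}|}\int_{C_{a}}\Vert F_{h}-g_{1}(S-h)\nu\Vert_{1}\,\mathrm{d}h.
\label{average}
\end{align}
\end{lemma}

\begin{proof}
Denote the left hand side by $d$. Replacing $G_{h}$ by $\Lambda(F_{h})$, and
then $F_{h}$ by $g_{1}(S-h)\nu$, we get
\begin{align*}
G_{h}\{S'-h\in B\}\leq{}&d+\Vert F_{h}-g_{1}(S-h)\nu\Vert_{1}\\
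&+\iint I_{B}(S'(y)-h)\,g_{1}(S(x)-h)\,\Lambda(\mathrm{d}y|x)\,\nu(\mathrm{d}x).
\end{align*}
Integrate over $h\in C_{a}$. For fixed $x$ and $y$, the last integrand
contributes at most $\int_{B+S(x)-S'(y)}g_{1}$, which is at most
$\int_{B}g_{1}$ by (\ref{shift}).
\end{proof}

\subsection{Bounded and unbounded shifts}

The cost of restricting the shift to $C_{a}$ is measured by
\[
\tau_{a}:=\frac{1}{|C_{a}|}\int_{C_{a}}\int_{x\notin C_{a}}g_{1}(x-h)\,
\mathrm{d}x\,\mathrm{d}h=\Pr\{\Vert U+\xi/a\Vert>1\},
\]
where $U$ is uniform on $C_{1}$ and $\xi\sim\N(0,\Sigma)$ is independent of
$U$. The last expression shows that $\tau_{a}\rightarrow0$ as
$a\rightarrow\infty$.

\begin{theorem}
\label{th:gauss}$\lim_{a\rightarrow\infty}D_{r,\Sigma,a}=D_{r,\Sigma}=D_{r}$.
\end{theorem}

\begin{proof}
The identity map gives $D_{r,\Sigma,a}\leq D_{r,\Sigma}\leq D_{r}$. In Lemma
\ref{lem:average}, take $F_{h}=\N(h,\Sigma)$, $G_{h}=\N(h,\Sigma/r)$,
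$S=S'=\mathrm{id}$, and Lebesgue measure on $C_{a}$ as $\nu$. The right hand
side of (\ref{average}) is $\int_{B}g_{r}-\int_{B}g_{1}-\tau_{a}$, so
$D_{r,\Sigma,a}\geq D_{r}-2\tau_{a}$ by (\ref{D}).
\end{proof}

\section{Smooth family}

\subsection{Assumptions and results}

Let $\Theta\subset\R^{m}$ be open, and let $P_{\theta}=p_{\theta}\mu$
($\theta\in\Theta$) be probability measures on a measurable space $\Omega$.
Their $k$-fold products are $P_{\theta}^{k}$, with densities $p_{\theta}^{k}$.
As a sample size, $rn$ means $\lfloor rn\rfloor$. We put
$\theta_{n,h}:=\theta+n^{-1/2}h$.

Throughout, the family is assumed \textit{differentiable in quadratic mean,
with nonsingular Fisher information}. That is, for each $\theta$ there is
$\ell_{\theta}:\Omega\rightarrow\R^{m}$, square integrable under $P_{\theta}$,
with
\begin{equation}
\int\Bigl(\sqrt{p_{\theta+h}}-\sqrt{p_{\theta}}
-\tfrac{1}{2}h^{T}\ell_{\theta}\sqrt{p_{\theta}}\Bigr)^{2}\mathrm{d}\mu
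=o(\Vert h\Vert^{2}),\quad
J_{\theta}:=\E_{\theta}\ell_{\theta}\ell_{\theta}^{T}>0. \label{dqm}
\end{equation}
In particular, $\theta\mapsto P_{\theta}^{k}$ is norm continuous. From
(\ref{dqm}) alone we prove that, for every $\theta$,
\begin{equation}
\sup_{a\geq0}\varliminf_{n\rightarrow\infty}\inf_{\Lambda}\sup_{h\in C_{a}}
\bigl\Vert\Lambda(P_{\theta_{n,h}}^{n})-P_{\theta_{n,h}}^{rn}\bigr\Vert_{1}
=D_{r}. \label{minimax}
\end{equation}

To get one cloner for all $\theta$, we suppose, as \cite{Matsumoto} does, that
there are estimators $\hat{\theta}^{k}$ with
\begin{equation}
\lim_{b\rightarrow\infty}\varlimsup_{k\rightarrow\infty}
P_{\theta}^{k}\{\sqrt{k}\,\Vert\hat{\theta}^{k}-\theta\Vert\geq b\}=0,
\qquad\forall\theta\in\Theta. \label{pilot}
\end{equation}
We then construct Markov maps $\Lambda_{\varepsilon}^{n,r}$ such that, for
every $\theta$ and every $a\geq0$,
\begin{equation}
\lim_{\varepsilon\downarrow0}\lim_{n\rightarrow\infty}\sup_{h\in C_{a}}
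\bigl\Vert\Lambda_{\varepsilon}^{n,r}(P_{\theta_{n,h}}^{n})
-P_{\theta_{n,h}}^{rn}\bigr\Vert_{1}=D_{r}. \label{achieve}
\end{equation}
The assertions of \cite{Matsumoto} are the inequality $\geq$ in
(\ref{minimax}) and the case $a=0$ of (\ref{achieve}).

\subsection{Local asymptotic normality in terms of densities}

Fix $\theta$, and put
$\ell_{\theta}^{k}:=k^{-1/2}\sum_{i=1}^{k}\ell_{\theta}(\omega_{i})$. By
\cite[Theorem 7.2]{vdV}, (\ref{dqm}) implies $\E_{\theta}\ell_{\theta}=0$ and,
for every convergent sequence $h_{k}$,
\begin{equation}
\ln\frac{p_{\theta_{k,h_{k}}}^{k}}{p_{\theta}^{k}}
=h_{k}^{T}\ell_{\theta}^{k}-\frac{1}{2}h_{k}^{T}J_{\theta}h_{k}+o_{P}(1),
\label{lan}
\end{equation}
where $o_{P}(1)$ tends to zero in $P_{\theta}^{k}$-probability. By passing to
subsequences, the same holds for every bounded sequence. We call estimators
$T_{k}:\Omega^{k}\rightarrow\Theta$ \textit{efficient at $\theta$} if
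\begin{equation}
\sqrt{k}\,(T_{k}-\theta)=J_{\theta}^{-1}\ell_{\theta}^{k}+o_{P}(1).
\label{efficient}
\end{equation}
For a single given $\theta$ they always exist: take
$\theta+k^{-1/2}J_{\theta}^{-1}\ell_{\theta}^{k}$ if this lies in $\Theta$, and
$\theta$ otherwise.

Let $T_{k}$ be any estimators efficient at $\theta$, and use the notation of
Section 2 with $\Sigma=J_{\theta}^{-1}$. For $s\in\{1,r\}$, define a statistic
and a measure on $\Omega^{sn}$, both depending on $n$, by
\[
S_{s}:=\sqrt{n}\,(T_{sn}-\theta),\qquad
\lambda_{s}:=\frac{1}{g_{s}(S_{s})}\,P_{\theta}^{sn}.
\]
By the central limit theorem, the law of $S_{s}$ under $P_{\theta}^{sn}$
converges weakly to the law with density $g_{s}$. Thus $\lambda_{s}$ plays the
part of Lebesgue measure:
\begin{equation}
\int\phi(S_{s})\,\mathrm{d}\lambda_{s}
=\E_{\theta}\frac{\phi(S_{s})}{g_{s}(S_{s})}
\rightarrow\int\phi(x)\,\mathrm{d}x \label{flat}
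\end{equation}
for every bounded, almost everywhere continuous $\phi$ with bounded support.
Also, if $h_{n}\rightarrow h$, then (\ref{lan}) and (\ref{efficient}) give
\begin{equation}
\ln\frac{p_{\theta_{n,h_{n}}}^{sn}}{p_{\theta}^{sn}}
=s\,h^{T}J_{\theta}S_{s}-\frac{s}{2}h^{T}J_{\theta}h+o_{P}(1)
=\ln\frac{g_{s}(S_{s}-h)}{g_{s}(S_{s})}+o_{P}(1). \label{ratio}
\end{equation}

Write $\Vert\cdot\Vert_{1,a}$ for the total variation on the set
$\{S_{s}\in C_{a}\}$. For probability measures $Q_{n}$ on $\Omega^{sn}$ and a
continuous probability density $f$ on $\R^{m}$, we write $Q_{n}\approx f$ if
\begin{equation}
\Vert Q_{n}-f(S_{s})\lambda_{s}\Vert_{1,a}\rightarrow0,\qquad\forall a>0.
\label{profile}
\end{equation}
Since $\lambda_{s}\{S_{s}\in C_{a}\}\rightarrow|C_{a}|$ by (\ref{flat}),
condition (\ref{profile}) is unchanged if $f$ is replaced by functions $f_{n}$
which converge to $f$ uniformly on bounded sets.

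\begin{lemma}
\label{lem:norm}If $Q_{n}\approx f$, the law of $S_{s}$ under $Q_{n}$ converges
weakly to the law with density $f$. If also $Q_{n}'\approx f'$, then
$\Vert Q_{n}-Q_{n}'\Vert_{1}\rightarrow\Vert f-f'\Vert_{1}$.
\end{lemma}

\begin{proof}
By (\ref{flat}) and (\ref{profile}),
$\int\phi(S_{s})\,\mathrm{d}Q_{n}\rightarrow\int\phi f$ for continuous $\phi$
with compact support. As $\int f=1$, this is weak convergence. In the same way,
$\Vert Q_{n}-Q_{n}'\Vert_{1,a}\rightarrow\int_{C_{a}}|f-f'|$. The rest of the
norm is at most $(Q_{n}+Q_{n}')\{S_{s}\notin C_{a}\}$, which tends to
$\int_{\R^{m}\setminus C_{a}}(f+f')$. Let $a\rightarrow\infty$.
\end{proof}

\begin{lemma}
\label{lem:lan}If $h_{n}\rightarrow h$, then for every $b>0$,
\begin{equation}
\bigl\Vert P_{\theta_{n,h_{n}}}^{sn}
-I_{C_{b}}(S_{s})\,g_{s}(S_{s}-h)\lambda_{s}\bigr\Vert_{1}
\rightarrow\int_{x\notin C_{b}}g_{s}(x-h)\,\mathrm{d}x. \label{truncated}
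\end{equation}
Consequently, $P_{\theta_{n,h_{n}}}^{sn}\approx g_{s}(\cdot-h)$.
\end{lemma}

\begin{proof}
Let $Z$ be the likelihood ratio in (\ref{ratio}). The second measure in
(\ref{truncated}) is $WP_{\theta}^{sn}$, where
$W:=I_{C_{b}}(S_{s})\,g_{s}(S_{s}-h)/g_{s}(S_{s})$ is bounded uniformly in $n$.
The identity $|u-v|=u-v+2(v-u)_{+}$, applied to the two densities, shows that
the norm equals
\[
1-\E_{\theta}W+2\,\E_{\theta}(W-Z)_{+}.
\]
Here $\E_{\theta}W\rightarrow\int_{C_{b}}g_{s}(x-h)\,\mathrm{d}x$ by
(\ref{flat}), and the last term tends to zero by (\ref{ratio}) and bounded
convergence. This is (\ref{truncated}). For $b\geq a$, the norm in
(\ref{truncated}) is at least
$\Vert P_{\theta_{n,h_{n}}}^{sn}-g_{s}(S_{s}-h)\lambda_{s}\Vert_{1,a}$, so the
last assertion follows on letting $b\rightarrow\infty$.
\end{proof}

\subsection{Asymptotic cloner by conditioning}

Given estimators $T_{k}$ and $\varepsilon>0$, the cloner
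$\Lambda_{\varepsilon}^{n,r}$ is the following procedure.

\begin{description}
\item[(I)] Compute $t:=T_{n}$ from the $n$ given samples.

\item[(II)] Output $rn$ new samples, drawn from the conditional distribution
\[
R_{t}:=P_{t}^{rn}\bigl(\,\cdot\bigm|
\sqrt{n}\,\Vert T_{rn}-t\Vert\leq\varepsilon\bigr).
\]
\end{description}

If the condition has probability zero, put $R_{t}:=P_{t}^{rn}$. This defines a
Markov map, because $t\mapsto P_{t}^{rn}$ is a kernel and the condition is
jointly measurable in $t$ and the sample. We first check that one choice of
$T_{k}$ serves for all $\theta$.

\begin{lemma}
\label{lem:estimator}If (\ref{pilot}) holds, there are estimators $T_{k}$ which
are efficient at every $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Round $\hat{\theta}^{k}$ to a point $u$ of the grid $k^{-1/2}\mathbb{Z}^{m}$.
With $e_{1},\ldots,e_{m}$ the standard basis, define a vector $V(t)$ and a
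matrix $\hat{J}$ by
\[
V_{i}(t):=\frac{1}{2}\ln
\frac{p_{t+e_{i}/\sqrt{k}}^{k}}{p_{t-e_{i}/\sqrt{k}}^{k}},\qquad
\hat{J}e_{j}:=V(u)-V(u+e_{j}/\sqrt{k}),
\]
and put $T_{k}:=u+k^{-1/2}\hat{J}^{-1}V(u)$. If this is undefined or outside
$\Theta$, let $T_{k}$ be a fixed point of $\Theta$.

Fix $\theta$ and $b$. For nonrandom $t=t_{k}$ with
$\sqrt{k}\,\Vert t-\theta\Vert\leq b$, (\ref{lan}) gives
\begin{equation}
V(t)=\ell_{\theta}^{k}-J_{\theta}\sqrt{k}\,(t-\theta)+o_{P}(1). \label{V}
\end{equation}
There are at most $(2b+1)^{m}$ such grid points, so (\ref{V}) holds for all of
them simultaneously. By (\ref{pilot}), it therefore holds at the random points
$u$ and $u+e_{j}/\sqrt{k}$. Hence $\hat{J}=J_{\theta}+o_{P}(1)$ and, $V(u)$
being bounded in probability,
$\hat{J}^{-1}V(u)=J_{\theta}^{-1}\ell_{\theta}^{k}-\sqrt{k}\,(u-\theta)+o_{P}(1)$.
So the exceptional case has vanishing probability, and (\ref{efficient}) holds.
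\end{proof}

Now fix $\theta$, and consider $g_{r}$ conditioned on a small ball:
\[
\kappa_{\varepsilon}:=c_{\varepsilon}^{-1}I_{C_{\varepsilon}}\,g_{r},\qquad
c_{\varepsilon}:=\int_{C_{\varepsilon}}g_{r}>0.
\]
The cloner acts asymptotically as convolution with this density.

\begin{lemma}
\label{lem:output}Suppose $T_{k}$ is efficient at $\theta$, and
$v_{n}\rightarrow v$. Then
\[
\Lambda_{\varepsilon}^{n,r}(P_{\theta_{n,v_{n}}}^{n})
\approx(\kappa_{\varepsilon}\ast g_{1})(\cdot-v).
\]
\end{lemma}

\begin{proof}
Fix $a>0$. We first treat step (II) with a nonrandom $t=\theta_{n,h_{n}}$,
where $h_{n}\rightarrow h$. The conditioning event is
$A_{n}:=\{S_{r}-h_{n}\in C_{\varepsilon}\}$, and
$P_{t}^{rn}(A_{n})\rightarrow c_{\varepsilon}$ by Lemmas \ref{lem:norm} and
\ref{lem:lan}. Therefore, with errors measured in $\Vert\cdot\Vert_{1,a}$,
\[
R_{t}=c_{\varepsilon}^{-1}I_{A_{n}}P_{t}^{rn}+o(1)
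=c_{\varepsilon}^{-1}I_{A_{n}}\,g_{r}(S_{r}-h_{n})\lambda_{r}+o(1).
\]
The second equality uses Lemma \ref{lem:lan} and the uniform convergence of
$g_{r}(\cdot-h_{n})$ to $g_{r}(\cdot-h)$. Since the convergent sequence $h_{n}$
is arbitrary,
\[
\rho_{n}(h):=\bigl\Vert R_{\theta_{n,h}}
-\kappa_{\varepsilon}(S_{r}-h)\lambda_{r}\bigr\Vert_{1,a}
\]
tends to zero uniformly on bounded sets of $h$. Moreover, whenever
$\theta_{n,h}\in\Theta$, we have
$\rho_{n}(h)\leq1+\kappa_{\varepsilon}(0)\lambda_{r}\{S_{r}\in C_{a}\}\leq M$,
with $M$ independent of $n$ and $h$.

Next we average over step (I). It produces $t=\theta_{n,H_{n}}$, where $H_{n}$
has the law of $S_{1}$ under $P_{\theta_{n,v_{n}}}^{n}$. By Lemmas
\ref{lem:norm} and \ref{lem:lan}, $H_{n}$ converges in law to a variable $H$
with density $g_{1}(\cdot-v)$. Put
$f_{n}(x):=\E\,\kappa_{\varepsilon}(x-H_{n})$. The law of the output is
$\E\,R_{\theta_{n,H_{n}}}$, so for every $b$,
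\[
\bigl\Vert\Lambda_{\varepsilon}^{n,r}(P_{\theta_{n,v_{n}}}^{n})
-f_{n}(S_{r})\lambda_{r}\bigr\Vert_{1,a}
\leq\sup_{h\in C_{b}}\rho_{n}(h)+M\Pr\{H_{n}\notin C_{b}\}.
\]
Letting $n\rightarrow\infty$ and then $b\rightarrow\infty$, we see that the
left hand side tends to zero.

Finally, $\kappa_{\varepsilon}$ is bounded and almost everywhere continuous, so
$x_{n}\rightarrow x$ implies
$f_{n}(x_{n})\rightarrow\E\,\kappa_{\varepsilon}(x-H)
=(\kappa_{\varepsilon}\ast g_{1})(x-v)$. Thus $f_{n}$ converges to this
continuous density uniformly on bounded sets, and (\ref{profile}) follows.
\end{proof}

\begin{theorem}
\label{th:achieve}Suppose (\ref{dqm}). Then (\ref{achieve}) holds at every
$\theta$ at which $T_{k}$ is efficient. In particular, under (\ref{pilot}), the
cloner built from the estimators of Lemma \ref{lem:estimator} satisfies
(\ref{achieve}) at every $\theta\in\Theta$.
\end{theorem}

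\begin{proof}
If $v_{n}\rightarrow v$, Lemmas \ref{lem:norm}, \ref{lem:lan} and
\ref{lem:output} give
\[
\bigl\Vert\Lambda_{\varepsilon}^{n,r}(P_{\theta_{n,v_{n}}}^{n})
-P_{\theta_{n,v_{n}}}^{rn}\bigr\Vert_{1}
\rightarrow\Vert\kappa_{\varepsilon}\ast g_{1}-g_{r}\Vert_{1}.
\]
The limit does not depend on $v$ and $C_{a}$ is compact, so the supremum in
(\ref{achieve}) has the same limit. By (\ref{D}), this limit differs from
$D_{r}$ by at most
\[
\Vert\kappa_{\varepsilon}\ast g_{1}-g_{1}\Vert_{1}
\leq\sup_{y\in C_{\varepsilon}}\Vert g_{1}(\cdot-y)-g_{1}\Vert_{1},
\]
which tends to zero with $\varepsilon$.
\end{proof}

\subsection{Local minimax property}

For the lower bound, we repeat the proof of Theorem \ref{th:gauss} with
$\lambda_{1}$ in place of Lebesgue measure.

\begin{theorem}
\label{th:minimax}Suppose (\ref{dqm}). Then (\ref{minimax}) holds at every
$\theta\in\Theta$.
\end{theorem}

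\begin{proof}
Fix $\theta$, estimators efficient at $\theta$, and $a>0$. For large $n$, apply
Lemma \ref{lem:average} with
\[
F_{h}=P_{\theta_{n,h}}^{n},\quad G_{h}=P_{\theta_{n,h}}^{rn},\quad
S=S_{1},\quad S'=S_{r},\quad\nu=I_{C_{a}}(S_{1})\lambda_{1}.
\]
By (\ref{flat}), $\nu(\Omega^{n})\rightarrow|C_{a}|$. For each $h$, Lemmas
\ref{lem:norm} and \ref{lem:lan} give
\[
G_{h}\{S'-h\in B\}\rightarrow\int_{B}g_{r},\qquad
\Vert F_{h}-g_{1}(S-h)\nu\Vert_{1}\rightarrow
\int_{x\notin C_{a}}g_{1}(x-h)\,\mathrm{d}x.
\]
Both quantities are at most $1+g_{1}(0)\nu(\Omega^{n})$. By bounded
convergence, the right hand side of (\ref{average}), which does not involve
$\Lambda$, tends to $\frac{1}{2}D_{r}-\tau_{a}$. Hence
\[
\varliminf_{n\rightarrow\infty}\inf_{\Lambda}\sup_{h\in C_{a}}
\bigl\Vert\Lambda(P_{\theta_{n,h}}^{n})-P_{\theta_{n,h}}^{rn}\bigr\Vert_{1}
\geq D_{r}-2\tau_{a},
\]
and $a\rightarrow\infty$ gives $\geq$ in (\ref{minimax}). The opposite
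inequality follows from Theorem \ref{th:achieve}, applied to the same
estimators.
\end{proof}

\section{Discussion}

Step (II) can be carried out by drawing from $P_{t}^{rn}$ until the condition
is met. The probability of success tends to $c_{\varepsilon}>0$, so the number
of trials stays bounded in probability as $n\rightarrow\infty$. The condition
cannot be dropped: without it, Lemma \ref{lem:output} holds with $g_{r}$ in
place of $\kappa_{\varepsilon}$, and the loss tends to
$\Vert g_{r}\ast g_{1}-g_{r}\Vert_{1}=D_{r+1}$.

The argument is classical, since it conditions on the value of an estimator.
For mixed quantum states with simple full-rank spectrum, the optimal asymptotic
fidelity at fixed $r$ was recently found by Fei and Wang \cite{FW}, whose
converse uses channels to and from a Gaussian model. We do not know whether
those channels can be avoided as well.

\end{document}
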